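# On the Natural Gradient of the Variational Gap: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay, van Oostrum and Datar have shown that, on a cylindrical model, marginalization maps the natural gradient of the evidence lower bound (ELBO) to the natural gradient of the evidence. This article derives their theorem in a few lines from the definitions. The proof evaluates no gradient and needs no prior invariance theorem. It rests on the observation that every visible direction of a cylindrical model comes from a reweighting of the visible states, which leaves the posterior, and hence the variational gap, unchanged. The same argument covers importance-weighted and Rényi bounds. We also show that cylindricity is necessary if the conclusion is to hold for all recognition distributions.

**Keywords:** Evidence lower bound, variational gap, natural gradient, cylindrical model, Fisher-Rao metric

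## 1. Introduction

A generative model with hidden units is judged by the log-likelihood that it assigns to visible data, the *evidence*. Since the evidence involves a sum over all hidden states, training usually relies on the *evidence lower bound* (ELBO) instead. This is the case for the Helmholtz machine (Dayan et al., 1995) and the variational autoencoder (Kingma and Welling, 2014). Other bounds have been obtained from importance weighting (Burda et al., 2016) and from Rényi divergences (Li and Turner, 2016). In each case one would like to know how the difference between the evidence and the bound, the *variational gap*, affects learning.

For learning by the natural gradient (Amari, 1998), this question was studied by van Oostrum and Ay (2023) and Ay, van Oostrum and Datar (2025). The main result of the latter article, its Theorem 6, concerns the *cylindrical* models introduced by Ay (2020). On such a model, the natural gradient of the gap disappears under marginalization, and the ELBO moves the visible distribution exactly as the evidence does.

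Their proof, which is the simplest that we know of, splits the objective function into two terms and treats them by different means.

1. For the gap, it computes gradients on the full probability simplex, using the information projection onto the data manifold. The resulting vector lies in the kernel of marginalization. A lemma on orthogonal projections then shows that it stays in this kernel when projected to the model.
2. For the remaining term, it invokes the invariance theorem of Ay (2020, Theorem 5), which belongs to the description of cylindrical models in terms of Riemannian submersions.

In this article, one identity replaces both parts. We pair the marginalized gradient with an arbitrary visible direction and recognize the result as a derivative along a straight line. On that line the gap is constant, and both assertions of the theorem can be read off.

The ingredients are familiar. Testing against horizontal lifts is a standard device for Riemannian submersions (O'Neill, 1966). The compatibility of the Fisher-Rao metric with such lifts goes back to Chentsov (1982) and is developed by Ay (2020) and, for cotangent vectors, by Nagaoka (2023). Pistone (2025) computes the derivatives of marginalization and conditioning, and his formulas show that a score depending only on the visible state leaves the posterior stationary. Ay, van Oostrum and Datar themselves remark, after their proof, that the gap varies only vertically. Our contribution is to make this remark into a direct proof of the whole theorem. None of the cited results is needed as an input.

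Section 2 defines the objective functions, and Section 3 fixes the geometric notation. Section 4 contains the theorem, its proof, and the extension to other bounds. Section 5 adds a converse. Two small examples are worked out in Appendix A.

## 2. The Objective Functions and the Variational Gap

We adopt the setting of Ay, van Oostrum and Datar (2025). The visible and hidden units have finite state sets $\mathsf X_V$ and $\mathsf X_H$. Let $\mathcal P$ and $\mathcal P_V$ be the sets of strictly positive probability distributions on $\mathsf X_V\times\mathsf X_H$ and on $\mathsf X_V$. A point $p\in\mathcal P$ has a *marginal* $p_V=\pi_V(p)$ and a *posterior*, given by

$$
p_V(x_V)=\sum_{x_H}p(x_V,x_H),\qquad p(x_H|x_V)=\frac{p(x_V,x_H)}{p_V(x_V)} .
$$

Fix a target $p^\ast\in\mathcal P_V$. The *data manifold* is $\mathcal Q=\{q\in\mathcal P:\pi_V(q)=p^\ast\}$. Choosing $q\in\mathcal Q$ amounts to choosing a recognition distribution $q(x_H|x_V)$. We write $D(q\|p)=\sum_x q(x)\ln\frac{q(x)}{p(x)}$ for the Kullback-Leibler divergence on either state set, and define the variational gap by

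$$
\mathrm{GAP}(q,p)=\sum_{x_V,x_H}q(x_V,x_H)\ln\frac{q(x_H|x_V)}{p(x_H|x_V)} .
$$

The gap depends on $p$ only through its posterior. Factoring $q$ and $p$ into marginal and posterior inside the logarithm gives the usual chain rule,

$$
D(q\|p)=D(p^\ast\|p_V)+\mathrm{GAP}(q,p),\qquad q\in\mathcal Q,\ p\in\mathcal P. \tag{1}
$$

With the constant $c=\sum_{x_V}p^\ast(x_V)\ln p^\ast(x_V)$, the evidence and its lower bound are

$$
\begin{aligned}
\mathrm{EVIDENCE}(p_V)&=\sum_{x_V}p^\ast(x_V)\ln p_V(x_V)=c-D(p^\ast\|p_V),\\
\mathrm{ELBO}(q,p)&=\sum_{x_V,x_H}q(x_V,x_H)\ln\frac{p(x_V,x_H)}{q(x_H|x_V)}=c-D(q\|p).
\end{aligned} \tag{2}
$$

## 3. The Information-Geometric Setting

A tangent vector of $\mathcal P$ or $\mathcal P_V$ is a real function on the respective state set whose values sum to zero. The Fisher-Rao metric, on either space, and the differential of marginalization are

$$
\langle A,B\rangle_p=\sum_x\frac{A(x)B(x)}{p(x)},\qquad d\pi_V(A)(x_V)=\sum_{x_H}A(x_V,x_H).
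$$

The *vertical space* at $p\in\mathcal P$ is $\mathcal V_p=\ker d\pi_V$, and the *horizontal space* $\mathcal H_p$ is its orthogonal complement in $T_p\mathcal P$. We denote the indicator function of a state $x$ by $\delta^x$.

Let $\mathcal M\subseteq\mathcal P$ be a model and put $\mathcal M_V=\pi_V(\mathcal M)$. A point of a model is *non-singular* if the model is a smooth submanifold near it. A point $p\in\mathcal M$ is *admissible* if $p$ and $p_V$ are non-singular in $\mathcal M$ and $\mathcal M_V$, respectively, and $d\pi_V(T_p\mathcal M)=T_{p_V}\mathcal M_V$.

For a differentiable function $F$ on $\mathcal P$ and a non-singular $p\in\mathcal M$, the *natural gradient* $\operatorname{grad}^{\mathcal M}_pF$ is the unique vector in $T_p\mathcal M$ with

$$
\big\langle \operatorname{grad}^{\mathcal M}_pF,\,A\big\rangle_p=dF_p(A)=\frac{d}{dt}\Big|_{t=0}F(p+tA)\qquad\text{for all }A\in T_p\mathcal M. \tag{3}
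$$

The line $p+tA$ may leave $\mathcal M$. This is harmless, because it lies in $\mathcal P$ for small $|t|$ and all curves through $p$ with velocity $A$ give the same derivative. Gradients on $\mathcal M_V$ are defined in the same way.

**Definition 1** (Ay, 2020). The model $\mathcal M$ is *cylindrical* at a non-singular point $p$ if

$$
T_p\mathcal M=(T_p\mathcal M\cap\mathcal H_p)\oplus(T_p\mathcal M\cap\mathcal V_p).
$$

It is called cylindrical if this holds at every non-singular point.

## 4. The Natural Gradient Along Horizontal Directions

We now state and prove the main theorem. Cylindricity is needed only at the point under consideration.

**Theorem 2** (Ay, van Oostrum and Datar, 2025, Theorem 6). *Suppose that $\mathcal M$ is cylindrical at the admissible point $p$. Then, for every $q\in\mathcal Q$,*

$$
d\pi_V\big(\operatorname{grad}^{\mathcal M}_p\mathrm{GAP}(q,\cdot)\big)=0 \tag{4}
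$$

*and*

$$
d\pi_V\big(\operatorname{grad}^{\mathcal M}_pD(q\|\cdot)\big)=\operatorname{grad}^{\mathcal M_V}_{p_V}D(p^\ast\|\cdot). \tag{5}
$$

**Proof.** Both sides of (4) and (5) lie in $T_{p_V}\mathcal M_V$, so it suffices to compare their inner products with an arbitrary $a\in T_{p_V}\mathcal M_V$. By admissibility, $a=d\pi_V(A)$ for some $A\in T_p\mathcal M$. By cylindricity, we may discard the vertical part of $A$ and assume $A\in T_p\mathcal M\cap\mathcal H_p$.

Orthogonality of $A$ to the vertical vectors $\delta^{(x_V,x_H)}-\delta^{(x_V,x_H')}$ says that $f=A/p$ depends only on $x_V$. Summing $A=fp$ over $x_H$ gives $a=fp_V$. Hence, for any differentiable $F$ on $\mathcal P$ and $G=\operatorname{grad}^{\mathcal M}_pF$,

$$
\langle d\pi_V(G),a\rangle_{p_V}=\sum_{x_V,x_H}G(x_V,x_H)f(x_V)=\langle G,A\rangle_p=\frac{d}{dt}\Big|_{t=0}F(p+tA). \tag{6}
$$

The distribution $p+tA=(1+tf)p$ has marginal $p_V+ta=(1+tf)p_V$, so its posterior does not depend on $t$. The gap is therefore constant along this line, and (6) with $F=\mathrm{GAP}(q,\cdot)$ gives (4). For $F=D(q\|\cdot)$, the same constancy and (1) turn the right-hand side of (6) into

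$$
\frac{d}{dt}\Big|_{t=0}D(p^\ast\|p_V+ta)=\big\langle\operatorname{grad}^{\mathcal M_V}_{p_V}D(p^\ast\|\cdot),\,a\big\rangle_{p_V},
$$

which gives (5). ∎

By (2), changing the sign in (5) yields the formulation in terms of the evidence.

**Corollary 3** (Ay, van Oostrum and Datar, 2025, Corollary 7). *Under the assumptions of Theorem 2,*

$$
d\pi_V\big(\operatorname{grad}^{\mathcal M}_p\mathrm{ELBO}(q,\cdot)\big)=\operatorname{grad}^{\mathcal M_V}_{p_V}\mathrm{EVIDENCE}.
$$

This applies at every point of the full model $\mathcal M=\mathcal P$, since $T_p\mathcal P=\mathcal H_p\oplus\mathcal V_p$ and $d\pi_V$ maps $T_p\mathcal P$ onto $T_{p_V}\mathcal P_V$.

The proof uses nothing about the logarithm beyond (1). We record two consequences in the following remarks.

**Remark 4.** Let $\mathcal L$ be differentiable on $\mathcal P_V$, and let $K$ be a differentiable function on $\mathcal P$ that depends only on the posterior. Then $K$ is constant along the line in (6). Under the assumptions of Theorem 2, we therefore have

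$$
d\pi_V\big(\operatorname{grad}^{\mathcal M}_p(\mathcal L\circ\pi_V+K)\big)=\operatorname{grad}^{\mathcal M_V}_{p_V}\mathcal L. \tag{7}
$$

The case $K=0$ is the invariance theorem of Ay (2020), which was an input to the earlier proof. If $\mathcal L$ is given only on $\mathcal M_V$, one first extends it to a neighbourhood of the non-singular point $p_V$.

**Remark 5.** Averaged over $p^\ast$, the importance-weighted bound of Burda et al. (2016) and the Rényi bound of Li and Turner (2016) are

$$
\sum_{x_V}p^\ast(x_V)\,\mathbb E\ln\Big(\frac1k\sum_{i=1}^k\frac{p(x_V,h_i)}{q(h_i|x_V)}\Big)
\qquad\text{and}\qquad
\sum_{x_V}\frac{p^\ast(x_V)}{1-\alpha}\ln\sum_{x_H}q(x_H|x_V)^\alpha\,p(x_V,x_H)^{1-\alpha}.
$$

Here $h_1,\dots,h_k$ are drawn independently from $q(\cdot|x_V)$, and $\alpha>0$, $\alpha\ne1$. Taking the factor $p_V(x_V)$ out of each logarithm writes both bounds as the evidence plus a smooth function of the posterior. By (7), Corollary 3 holds with either bound in place of the ELBO. On a cylindrical model, tightening the bound through $k$ or $\alpha$ thus has no effect on the marginalized natural gradient. This statement concerns exact gradients and does not address the variance of their estimators.

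## 5. Necessity of the Cylindricity Condition

Ay (2020, Theorem 3) characterizes cylindrical models by the metric condition that defines a Riemannian submersion. They can also be characterized by the conclusion of Theorem 2, with the target held fixed and only the recognition distribution varying. This section is not needed for the proof above.

**Proposition 6.** *Fix $p^\ast\in\mathcal P_V$ and an admissible point $p\in\mathcal M$. The following are equivalent:*

*(a) $\mathcal M$ is cylindrical at $p$;*

*(b) equation (4) holds for all $q\in\mathcal Q$;*

*(c) equation (5) holds for all $q\in\mathcal Q$.*

**Proof.** By Theorem 2, (a) implies (b) and (c). For the converse, put $G_q=\operatorname{grad}^{\mathcal M}_pD(q\|\cdot)$. Under (c), the vector $d\pi_V(G_q)$ does not depend on $q\in\mathcal Q$. By (1), the same is true under (b). In either case, $G_q-G_{q'}\in T_p\mathcal M\cap\mathcal V_p$ for all $q,q'\in\mathcal Q$.

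To obtain (a), it suffices to show that every $A\in T_p\mathcal M$ orthogonal to $T_p\mathcal M\cap\mathcal V_p$ is horizontal. Given $B\in\mathcal V_p$, choose $q\in\mathcal Q$ and $\varepsilon>0$ so small that $q'=q+\varepsilon B$ is strictly positive. Then $q'\in\mathcal Q$. Since (3) gives $\langle G_q,A\rangle_p=-\sum_xq(x)A(x)/p(x)$, we find

$$
0=\langle G_q-G_{q'},A\rangle_p=\varepsilon\langle B,A\rangle_p .
$$

Thus $A\in\mathcal H_p$. ∎

A single $q$ does not suffice in general. If $p^\ast=p_V$ and $q=p$, all three functions in (4) and (5) are at their minimum, so both equations hold whether or not the model is cylindrical.

## Appendix A. A Cylindrical and a Non-Cylindrical Example

Take $\mathsf X_V=\mathsf X_H=\{0,1\}$. Let $\mu$ and $\nu$ be the probabilities under $q\in\mathcal Q$ of $x_V=1$ and $x_H=1$. In both examples $\mathcal M_V=\mathcal P_V$ and every point is admissible. In the coordinate $\theta=p_V(1)$, the Fisher information of $\mathcal P_V$ is $1/(\theta(1-\theta))$, and the natural gradient of $D(p^\ast\|\cdot)$ is $\theta-\mu$.

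### Example 1: Independent Units

Let the units be independent, taking the value $1$ with probabilities $\theta$ and $\eta$. This is the first example in Appendix A of Ay, van Oostrum and Datar (2025). The vector $\partial_\eta p$ is vertical. The vector $\partial_\theta p$ equals $fp$ with $f(x_V)=(x_V-\theta)/(\theta(1-\theta))$, so it is horizontal, and the model is cylindrical.

The line used in the proof of Theorem 2 changes $\theta$ and keeps $\eta$ fixed. In the coordinates $(\theta,\eta)$, the natural gradients of the gap and of $D(q\|\cdot)$ are $(0,\eta-\nu)$ and $(\theta-\mu,\eta-\nu)$. Marginalization keeps the first component, in agreement with (4) and (5).

### Example 2: Independent Units with a Shared Parameter

Now impose $\eta=\theta$. The score becomes $(x_V+x_H-2\theta)/(\theta(1-\theta))$, which depends on $x_H$. A non-zero visible direction therefore has no horizontal lift tangent to the model, and the choice of $A$ in the proof of Theorem 2 is impossible.

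The Fisher information is $2/(\theta(1-\theta))$. The natural gradients of the gap and of $D(q\|\cdot)$ are $(\theta-\nu)/2$ and $\theta-(\mu+\nu)/2$. Hence (4) holds exactly when $\nu=\theta$, and (5) holds exactly when $\nu=\mu$.

## References

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 10(2):251–276, 1998.

N. Ay. On the locality of the natural gradient for learning in deep Bayesian networks. *Information Geometry*, published online 2020. Preprint version: arXiv:2005.10791. Theorem numbers are given as cited by Ay, van Oostrum and Datar (2025).

N. Ay, J. van Oostrum, and A. Datar. On the natural gradient of the evidence lower bound. *Journal of Machine Learning Research*, 26(222):1–37, 2025. arXiv:2307.11249.

Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. In *International Conference on Learning Representations*, 2016.

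N. N. Chentsov. *Statistical Decision Rules and Optimal Inference*. American Mathematical Society, 1982.

P. Dayan, G. E. Hinton, R. M. Neal, and R. S. Zemel. The Helmholtz machine. *Neural Computation*, 7(5):889–904, 1995.

D. P. Kingma and M. Welling. Auto-encoding variational Bayes. In *International Conference on Learning Representations*, 2014.

Y. Li and R. E. Turner. Rényi divergence variational inference. In *Advances in Neural Information Processing Systems*, 2016.

H. Nagaoka. The Fisher metric as a metric on the cotangent bundle. arXiv:2310.13237, 2023.

B. O'Neill. The fundamental equations of a submersion. *Michigan Mathematical Journal*, 13(4):459–469, 1966.

G. Pistone. Information geometry of Bayes computations. arXiv:2502.02160, 2025.

J. van Oostrum and N. Ay. On the Fisher-Rao gradient of the evidence lower bound. Presentation at ICML, 2023. https://icml.cc/virtual/2023/29715.
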